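# Zero forcing and strong structural controllability: a proof by counting terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trefois and Delvenne characterized strong structural controllability by two zero forcing conditions, for real systems on a directed graph allowing loops in which each input acts on one vertex. We give a short self-contained proof of their theorem. Let $M$ be the adjacency matrix, $w$ the indicator row vector of a vertex set, and $\varepsilon\in\{0,1\}$. The integer vector $w(M+\varepsilon I)$ tells which vertices can force, counts the nonzero terms of an eigenvector equation, and supplies the weights of an uncontrollable system. Both conditions therefore follow from one argument. The same argument proves the extension by Jia *et al.* to zero/nonzero/arbitrary patterns. We also prove directly from vertex cover that computing the zero forcing number of a loop directed graph is NP-hard.

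## 1 Introduction

Zero forcing is a coloring process that was introduced to bound the rank of matrices with a given zero-nonzero pattern [1, 2]. It also decides whether a networked system is controllable for every choice of nonzero edge weights. This property is called strong structural controllability, or strong controllability for short.

A **loop directed graph** $G=(V,E)$ has vertex set $V=\{1,\dots,n\}$ and edge set $E\subseteq V\times V$. Let each vertex be black or white. The **color change rule** says that a vertex $j$ of either color, with exactly one white out-neighbor $i$, may turn $i$ black. The case $i=j$ is allowed. This step is a **force**, written $j\to i$. A set $S$ is a **zero forcing set** if, starting with only $S$ black, some **chronological list of forces** makes every vertex black. The least size of such a set is the **zero forcing number** $Z(G)$.

Write $V_{loop}$ for the set of vertices with a loop in $G$, and $G_\times$ for the graph obtained by adding the missing loops. The main theorem of Trefois and Delvenne [14, Theorem 5.5] states that the system on $G$ is strongly controllable from the input set $S$ exactly when $S$ is a zero forcing set of both $G$ and $G_\times$, where in $G_\times$ the forces $i\to i$ with $i\in V_{loop}$ are forbidden.

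Their proof translates a criterion of Chapman and Mesbahi [4] on constrained matchings, using a structure theorem from [5]. An earlier criterion, in terms of vertex subsets, is due to Mayeda and Yamada [9]; see also [11, 12]. The simplest complete proof we know of is that of Jia, van Waarde, Trentelman and Camlibel [7], which passes through rank tests for two pattern matrices.

The proof given here rests on one choice: a loop and an eigenvalue are counted as two separate terms. Accordingly, we add a loop at every vertex, even where there already is one. The restriction on $V_{loop}$ then becomes automatic, and zero and nonzero eigenvalues can be treated together. When forcing fails, changing at most one entry in each column of the adjacency matrix gives an uncontrollable system. The ingredients are known and are credited in Section 6. The contribution is the shorter route.

The paper is organized as follows. Section 2 describes the obstructions to forcing and uses them to reprove the NP-hardness result of [14]. Section 3 formulates the control problem. Section 4 contains the counting argument, and Section 5 deduces the main theorem. Section 6 compares the proof with earlier work, and Section 7 concludes.

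## 2 Forts and NP-hardness

In this section we write the color change rule in matrix form, so that edges can have multiplicities.

The **adjacency matrix** $M$ of $G$ has $m_{ij}=1$ if $(j,i)\in E$ and $m_{ij}=0$ otherwise. For $W\subseteq V$, let $\mathbf 1_W$ be its indicator row vector. Then $(\mathbf 1_WM)_j$ is the number of out-neighbors of $j$ in $W$.

**Definition 2.1.** Let $P$ be a matrix of nonnegative integers with rows indexed by $V$.

- When the white set is $W$, a **force of $P$** is a step $j\to i$ with $(\mathbf 1_WP)_j=1$. It turns black the unique $i\in W$ with $p_{ij}\neq0$. Zero forcing sets of $P$ are defined from these forces as before.
- A **fort of $P$** is a nonempty set $F\subseteq V$ such that no entry of $\mathbf 1_FP$ equals $1$.

The forces of $M$ are those of $G$. The next lemma is standard for simple graphs [3], and we give the usual proof.

**Lemma 2.2.** *A set $S$ is a zero forcing set of $P$ if and only if it meets every fort of $P$.*

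*Proof.* Start from $S$ and force for as long as possible. If white vertices remain, they form a fort disjoint from $S$.

Conversely, let $F$ be a fort disjoint from $S$. A first force $j\to i$ with $i\in F$ would occur at a white set $W\supseteq F$, and would give
$$1\le p_{ij}\le(\mathbf 1_FP)_j\le(\mathbf 1_WP)_j=1 .$$
This is impossible for a fort, so $F$ stays white. ∎

The following result is obtained in [14] from the hardness of maximum constrained matching [5]. We prove it directly. It is not used in the later sections.

**Theorem 2.3** ([14, Theorem 2.5]). *Computing the zero forcing number of a loop directed graph is NP-hard.*

*Proof.* Computing the least size $\tau(H)$ of a vertex cover of a simple undirected graph $H$ is NP-hard [8]. Let $G$ have two vertices $v,v'$ for each vertex $v$ of $H$, with out-neighborhoods
$$N^+(v')=\{v,v'\},\qquad N^+(v)=\{v\}\cup\bigcup_{uv\in E(H)}\{u,u'\}.$$
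We show that $Z(G)=\tau(H)$.

A vertex cover $C$ is a zero forcing set of $G$. First perform $v'\to v'$ for all $v\in C$. Then, for each $v\notin C$, perform $v\to v$ followed by $v'\to v'$.

Conversely, for each edge $uv$ of $H$, the set $\{u,u',v,v'\}$ is a fort of $M$. Indeed, $u$ and $v$ each have three out-neighbors in it, and every other vertex has an even number. By Lemma 2.2, a zero forcing set meets all these sets. Erasing its primes gives a vertex cover that is no larger. ∎

## 3 Strong controllability: problem formulation

In this section we fix the class of systems and recall the classical eigenvector test.

The graph $G$ determines the set
$$\mathcal Q(G)=\{A\in\mathbb R^{n\times n}: a_{ij}\ne0\iff(j,i)\in E\}.$$
For an **input set** $S=\{v_1,\dots,v_m\}\subseteq V$, let $\mathbf B(S)$ be the set of real $n\times m$ matrices $B$ with $b_{ij}\neq0$ exactly when $i=v_j$. The system $\dot x=Ax+Bu$ is **controllable** if $C=[B\ \ AB\ \cdots\ A^{n-1}B]$ has rank $n$.

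**Definition 3.1.** The system on $G$ is **strongly $S$-controllable** if $(A,B)$ is controllable for all $A\in\mathcal Q(G)$ and all $B\in\mathbf B(S)$.

A **left eigenvector** of $A$ is a nonzero complex row vector $z$ with $zA=\lambda z$ for some $\lambda\in\mathbb C$. Its **support** is $\{i:z_i\ne0\}$.

**Lemma 3.2** (Popov–Belevitch–Hautus test). *A pair $(A,B)$ is uncontrollable if and only if $zB=0$ for some left eigenvector $z$ of $A$.*

*Proof.* Such a $z$ satisfies $zC=0$. Conversely, the complex space $\{z:zC=0\}$ is invariant under $z\mapsto zA$ by the Cayley–Hamilton theorem. If it is nonzero, it contains a left eigenvector $z$, and then $zB=0$. ∎

For $B\in\mathbf B(S)$, the equation $zB=0$ says that $z$ vanishes on $S$. Thus strong $S$-controllability means that $S$ meets the support of every left eigenvector of every matrix in $\mathcal Q(G)$.

## 4 Strong controllability and forts

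In this section we determine these supports.

**Lemma 4.1.** *A nonempty set $F\subseteq V$ is the support of a left eigenvector of some $A\in\mathcal Q(G)$ if and only if it is a fort of $M$ or of $M+I$.*

*Proof.* For $\varepsilon\in\{0,1\}$, put $k=\mathbf 1_F(M+\varepsilon I)$.

Suppose that $zA=\lambda z$ and that $z$ has support $F$. Take $\varepsilon=0$ if $\lambda=0$, and $\varepsilon=1$ otherwise. Of the $n+1$ terms in
$$z_1a_{1j}+\dots+z_na_{nj}-\lambda z_j=0,$$
exactly $k_j$ are nonzero. Hence $k_j\ne1$ for every $j$, and $F$ is a fort of $M+\varepsilon I$.

Conversely, let $F$ be a fort of $M+\varepsilon I$. Whenever $k_j\ne0$ we have $k_j\ge2>\varepsilon$, so column $j$ of $M$ has an entry $1$ in a row of $F$. Replace one such entry by $1-k_j$, which is nonzero. Doing this in every column with $k_j\neq0$ gives a matrix $A\in\mathcal Q(G)$ with
$$\mathbf 1_F(A+\varepsilon I)=k-k=0 .$$
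So $\mathbf 1_F$ is a left eigenvector of $A$. ∎

## 5 Strong controllability and zero forcing sets

We can now prove the main theorem.

**Theorem 5.1** ([14, Theorem 5.5]). *For any loop directed graph $G$ and any $S\subseteq V$, the system on $G$ is strongly $S$-controllable if and only if both of the following hold:*

1. *$S$ is a zero forcing set of $G$;*
2. *$S$ is a zero forcing set of $G_\times$, through a chronological list that avoids all forces $i\to i$ with $i\in V_{loop}$.*

*Proof.* By Lemmas 3.2 and 4.1, the system is strongly $S$-controllable if and only if $S$ meets every fort of $M$ and every fort of $M+I$. By Lemma 2.2, this means that $S$ is a zero forcing set of both matrices. For $M$, this is condition 1.

The matrix $M+I$ is the adjacency matrix of $G_\times$, except that its $(j,j)$-entry is $2$ for $j\in V_{loop}$. This affects the forces made by $j$ only while $j$ is white. In that case $j$ cannot force in $M+I$, and its only possible force in $G_\times$ is the forbidden one, $j\to j$. So the forces of $M+I$ are exactly those permitted in condition 2. ∎

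As an example, take $S=\{1\}$ and the graph used in [14, Section 6], for which
$$M=\begin{pmatrix}1&1&0\\1&0&0\\1&1&0\end{pmatrix}.$$
The list $2\to3,\ 1\to2$ works for $M$, and the list $3\to3,\ 1\to2$ works for $M+I$. The system is therefore strongly $S$-controllable.

Now add a loop at vertex $3$. For $F=\{2,3\}$ and $\varepsilon=1$ we get $k=(2,2,2)$, so $F$ is a fort. Subtracting $k$ from the last row of the new adjacency matrix gives
$$A=\begin{pmatrix}1&1&0\\1&0&0\\-1&-1&-1\end{pmatrix},\qquad (0,1,1)A=-(0,1,1).$$
This system is uncontrollable from $S$.

The self-damped case follows at once. Let $G_s$ be $G$ without its loops, with the rule for simple graphs: only black vertices may force.

**Corollary 5.2** ([14, Theorem 5.7]). *If every vertex of $G$ has a loop, then the system is strongly $S$-controllable if and only if $S$ is a zero forcing set of $G_s$.*

*Proof.* Every diagonal entry of $M+I$ is $2$, so its forces are those of $G_s$. Each of them is also a force of $M$, so condition 2 implies condition 1. ∎

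## 6 Related results

In this section we compare the proof with that of Jia *et al.* [7] and identify the ideas taken from earlier work. Theorem numbers for [7] refer to the arXiv version.

Jia *et al.* reach Theorem 5.1 in three stages.

- Their Theorem 7 uses the Hautus test to reduce controllability to the full row rank of two real pattern classes, one of which has a modified diagonal. Its proof passes between realizations of the two patterns and converts complex null vectors into real ones, using parameters chosen outside finite exceptional sets.
- Their Theorem 11 characterizes full row rank by a coloring process.
- Their Section V identifies the two colorings with conditions 1 and 2.

In our proof, the first stage is reduced to the Hautus test itself. Lemma 4.1 never leaves $\mathcal Q(G)$, so no second class of realizations is needed. Counting nonzero terms works over $\mathbb C$, so no passage to real vectors is needed either.

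The theorem of [7] is more general than Theorem 5.1, but the saving does not come from treating a special case. Let $\mathbf A$ and $\mathbf B$ be $n\times n$ and $n\times m$ patterns with entries $0$ (zero), $\star$ (nonzero) and $?$ (arbitrary). Let $M$ and $N$ now denote the integer matrices obtained from them by writing $0,1,2$ for $0,\star,?$.

**Theorem 6.1** ([7, Theorem 12], restated). *All real realizations of $(\mathbf A,\mathbf B)$ are controllable if and only if the empty set is a zero forcing set of both $[M\ \ N]$ and $[M+I\ \ N]$.*

*Proof.* By Lemma 2.2, the condition says that neither matrix has a fort. We use Lemma 3.2 and put $k=\mathbf 1_F[M+\varepsilon I\ \ N]$.

Suppose that $z[A-\lambda I\ \ B]=0$ for a realization $(A,B)$ and a vector $z\neq0$ with support $F$. Take $\varepsilon=0$ if $\lambda=0$, and $\varepsilon=1$ otherwise. If $k_j=1$, then column $j$ of $[\mathbf A\ \ \mathbf B]$ has no $?$ in the rows of $F$, and the $j$th equation has exactly one nonzero term. This is impossible, so $F$ is a fort.

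Conversely, let $F$ be a fort of $[M+\varepsilon I\ \ N]$. Whenever $k_j\ne0$ we have $k_j\geq2$, so column $j$ of $[M\ \ N]$ has a nonzero entry in a row of $F$. Subtract $k_j$ from one such entry. An entry $1$ stays nonzero, and an entry $2$ is allowed to take any value. We obtain a realization with $\mathbf 1_F[A+\varepsilon I\ \ B]=0$. ∎

Taking $\mathbf B=\mathbf B(S)$, with $?$ exactly on the diagonal of $\mathbf A$, gives the theorem of Monshizadeh, Zhang and Camlibel [10] for simple directed graphs.

Three ideas used above come from earlier work.

- The distinction between $\lambda=0$ and $\lambda\ne0$ underlies the Mayeda–Yamada theorem [9], for which we rely on the account in [12, Theorem III.3]. Its conditions $(G_0)$ and $(G_1)$ say, in our notation, that $[M\ \ N]$ and $[M+I\ \ N]$ have no fort. There the two conditions have different forms, and the test for $(G_1)$ uses two kinds of step. A version with triangular forms appears in [11].
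- For simple undirected graphs, forts are known to be the possible supports of null vectors, with witnesses built from the weights $1,\dots,1,1-k$. See [6, Proposition 2.4] and the references there. That construction uses a free diagonal, which $\mathcal Q(G)$ does not have.
- Encoding $?$ by $2$ is a numerical form of the rule $\star+\star={?}$ for adding patterns [13]. With integers, the encoding is itself a realization, which is why a single subtraction per column suffices.

## 7 Conclusion

The two conditions of Trefois and Delvenne are the same color change rule applied to $M$ and to $M+I$. The forts of these two matrices are exactly the possible supports of left eigenvectors, and the theorem follows from the Hautus test.

The proof is also constructive. If the system on $G$ is not strongly $S$-controllable, one of the two forcing processes stops at a fort. That fort gives an integer matrix in $\mathcal Q(G)$ that differs from $M$ in at most one entry per column and has an uncontrollable eigenvalue $0$ or $-1$.

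## References

[1] AIM Minimum Rank – Special Graphs Work Group, Zero forcing sets and the minimum rank of graphs, *Linear Algebra Appl.* 428 (2008), 1628–1648.

[2] F. Barioli, S. Fallat, H. T. Hall, D. Hershkowitz, L. Hogben, H. van der Holst, B. Shader, On the minimum rank of not necessarily symmetric matrices: a preliminary study, *Electron. J. Linear Algebra* 18 (2009), 126–145.

[3] B. Brimkov, C. C. Fast, I. V. Hicks, Computational approaches for zero forcing and related problems, *European J. Oper. Res.* 273 (2019), 889–903.

[4] A. Chapman, M. Mesbahi, On strong structural controllability of networked systems: a constrained matching approach, *Proc. American Control Conference*, 2013.

[5] M. C. Golumbic, T. Hirst, M. Lewenstein, Uniquely restricted matchings, *Algorithmica* 31 (2001), 139–154.

[6] Z. Han, Y. Liang, Zero forcing, support varieties, and boundary complexes, arXiv:2610.31109, 2026.

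[7] J. Jia, H. J. van Waarde, H. L. Trentelman, M. K. Camlibel, A unifying framework for strong structural controllability, *IEEE Trans. Automat. Control* 66 (2021); arXiv:1903.03353.

[8] R. M. Karp, Reducibility among combinatorial problems, in *Complexity of Computer Computations*, Plenum, 1972, 85–103.

[9] H. Mayeda, T. Yamada, Strong structural controllability, *SIAM J. Control Optim.* 17 (1979), 123–138.

[10] N. Monshizadeh, S. Zhang, M. K. Camlibel, Zero forcing sets and controllability of dynamical systems defined on graphs, *IEEE Trans. Automat. Control* 59 (2014), 2562–2567.

[11] K. J. Reinschke, F. Svaricek, H.-D. Wend, On strong structural controllability of linear systems, *Proc. IEEE Conference on Decision and Control*, 1992.

[12] G. Reissig, C. Hartung, F. Svaricek, Strong structural controllability and observability of linear time-varying systems, *IEEE Trans. Automat. Control* 59 (2014); arXiv:1306.1486.

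[13] B. M. Shali, H. J. van Waarde, M. K. Camlibel, H. L. Trentelman, Properties of pattern matrices with applications to structured systems, arXiv:2011.12158, 2020.

[14] M. Trefois, J.-C. Delvenne, Zero forcing number, constrained matchings and strong structural controllability, *Linear Algebra Appl.* 484 (2015), 199–218; arXiv:1405.6222.
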